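\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\midp}{mid}

\title{Reference-Point-Based Branch and Bound with Optimal Competitive Ratio for Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reference-point-based branch and bound algorithm of Wu and Yang returns $\eps$-efficient solutions of a Lipschitz multiobjective problem. We strengthen this result by means of a discarding test whose tolerance grows as the boxes shrink. The new algorithm returns $\eps$-efficient solutions that represent the whole region of interest, and its cost is bounded on each instance by comparison with the best algorithm for that instance. Let $n$ be the number of variables and $\kappa$ the ratio of the largest to the smallest Lipschitz constant. Against algorithms that work to precision $\eps/\alpha$, $\alpha\ge1$, on a region wider by $O(\eps)$, the number of evaluations is larger by a factor of order at most $\kappa^{n/(\lfloor\alpha\rfloor+1)}$. We prove that no deterministic or randomized algorithm achieves a smaller order. At equal precision the optimal factor is therefore $\kappa^{n/2}$, whereas the algorithm of Wu and Yang can lose $\kappa^n$. The constants do not depend on the numbers of objectives and reference points.

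\medskip
\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Branch and bound algorithm $\cdot$ Reference point $\cdot$ Evaluation complexity

\noindent\textbf{Mathematics Subject Classification} 90C26 $\cdot$ 90C29 $\cdot$ 90C60
\end{abstract}

\section{Introduction}

In many design problems several objectives compete, and each evaluation of them requires a costly simulation. Such a multiobjective optimization problem usually has infinitely many Pareto solutions, of which only a small part matters to the decision maker. An algorithm should then represent this part with guaranteed precision and with as few evaluations as the problem at hand permits.

Branch and bound algorithms supply guarantees of precision. Fern\'andez and T\'oth \cite{FT} enclose the efficient set by interval methods, and Niebling and Eichfelder \cite{NE} use convex underestimators. Evtushenko and Posypkin \cite{EP} construct $\eps$-Pareto sets by nonuniform coverings. Eichfelder et al.\ \cite{EKMS} give a framework based on enclosures of the Pareto front, and Warnow \cite{Wa} relates the quality measures that such methods report. These works treat the entire front.

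Wu and Yang \cite{WY} restrict the search by reference points. They prove that their algorithm RBB terminates, estimate its number of iterations, and show that its output is $\eps$-efficient \cite[Theorems 1--3]{WY}. They later express preferences by ordering cones \cite{WY2}. The theorems of \cite{WY} do not assert that the output represents all of the region of interest, and the iteration estimate bounds the number of boxes only by that of a full grid.

For a single objective, the cost of a guarantee is understood instance by instance. Hansen et al.\ \cite{HJL} treat one variable. In $n$ variables, Bachoc et al.\ \cite{BCG} show that the cost is of order $L^n\int(f-\min f+\eps)^{-n}$ up to a logarithm, provided the known Lipschitz bound $L$ exceeds the true constant. Zhao \cite{Zh} removes the logarithm. Thus one branch and bound algorithm is, on each instance, within a constant factor of the best algorithm for that instance. The worst such factor over all instances is called the \emph{competitive ratio}. For several objectives there are worst-case results \cite{Zi} and finite-time upper bounds for tree search \cite{AS}. Competitive analysis has also been applied to the size of approximate Pareto sets \cite{VY} and to the number of scalarized problems solved \cite{DDY}. To our knowledge, the competitive ratio for evaluations of several Lipschitz objectives has not been determined.

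In this paper we determine it, and find that the single-objective conclusion fails. The ratio is governed by the quotient $\kappa$ of the largest and the smallest Lipschitz constant. We introduce a \emph{Graded-tolerance Branch and Bound algorithm} (GBB) with an integer parameter $M\ge1$, and prove the following.
\begin{itemize}
\item The output of GBB is $\eps$-efficient, covers the region of interest to precision $\eps$, and lies in that region after a widening by $O(\eps)$ (Theorem~\ref{th:correct}).
\item On every instance, GBB uses at most $2(C\kappa^{1/(M+1)})^n$ times as many evaluations as any algorithm needs to cover a region wider by $O(\eps)$ to precision $\eps/M$ (Theorem~\ref{th:upper}). Here $C$ depends only on the margin in the Lipschitz bounds. The widening is unnecessary for the entire front, and for all region sizes outside a set of measure $O(\eps\log(1/\eps))$ (Corollary~\ref{co:sigma}).
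\item The exponent is optimal for every $M$, even among randomized algorithms, and it does not improve if $\eps/M$ is replaced by $\eps/\alpha$ with $M\le\alpha<M+1$ (Theorem~\ref{th:lower}).
\end{itemize}
For $M=1$ the optimal ratio is of order $\kappa^{n/2}$. Both RBB and breadth-first search with a fixed tolerance $\eps$ have ratio of order at least $\kappa^n$. We also extend the integral formula of \cite{BCG,Zh} to regions of interest (Theorem~\ref{th:integral}). The idea of measuring an algorithm against a competitor with a finer precision is taken from Vassilvitskii and Yannakakis \cite{VY}.

Section 2 fixes the notation and the cost model. Section 3 presents the discarding test and the algorithm. Section 4 contains the main results, and Section 5 analyses three test problems.

\section{Basics of multiobjective optimization}

We consider the problem
\begin{equation}\label{MOP}
\min_{x\in\Omega}\ F(x)=(f_1(x),\dots,f_m(x))^T,
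\end{equation}
where $\Omega\subseteq[0,1]^n$ is a known nonempty compact set. A vector $L\in\R^m_{++}$ is given, with extreme components $L_{\min}$ and $L_{\max}$, and
\[
\kappa=L_{\max}/L_{\min}.
\]
For $0<\lambda\le1$, let $\cF_\lambda$ be the class of maps $F:\Omega\to\R^m$ with $|f_i(x)-f_i(y)|\le\lambda L_i\|x-y\|$ for all $i,x,y$, where $\|\cdot\|$ is the Euclidean norm. We always assume $F\in\cF_1$. Dividing each $f_i$ by $L_i$ does not remove $\kappa$ from the problem, since it turns a common precision $\eps$ into the unequal precisions $\eps/L_i$.

We write $z\leqq z'$ if $z_i\le z_i'$ for all $i$, and $z<z'$ if all these inequalities are strict. The vector $z$ \emph{dominates} $z'$ if $z\leqq z'$ and $z\ne z'$. Let $e=(1,\dots,1)^T$. As in \cite{WY}, a point $\bar x\in\Omega$ is \emph{$\eps$-efficient} if no vector of $F(\Omega)$ dominates $F(\bar x)-\eps e$.

The preferences form a list $\cP$ of $q\ge1$ reference points $r^p\in\R^m$ with weights $w^p\in\R^m_{++}$. For a fixed $\rho\ge0$, the achievement scalarizing functions of Wierzbicki \cite{Wi} are
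\begin{equation}\label{ASF}
s_p(z)=\max_i\frac{z_i-r^p_i}{w^p_i}+\rho\sum_{i=1}^m\frac{z_i-r^p_i}{w^p_i},\qquad p=1,\dots,q.
\end{equation}
Fix a number $\gamma$ with $\gamma\ge\max_i1/w_i^p+\rho\sum_i1/w_i^p$ for all $p$. For $t\ge0$ we then have
\begin{equation}\label{mono}
z\leqq z'+te\ \Longrightarrow\ s_p(z)\le s_p(z')+\gamma t,
\end{equation}
and the conclusion is strict if $z<z'+te$. Let $s_p^*=\min_{x\in\Omega}s_p(F(x))$. For $\sigma\in[0,\infty]$, the \emph{region of interest} is
\[
R_F(\sigma)=\{x\in\Omega:\ s_p(F(x))\le s_p^*+\sigma\ \text{for some }p\}.
\]
The parameter $\sigma$ is the one that controls the discarding test of \cite{WY}. The choice $\sigma=\infty$ corresponds to the entire Pareto front.

\begin{definition}
A finite set $S\subseteq\Omega$ is an \emph{$(\eps,\sigma)$-cover} for $F$ if for each $x\in R_F(\sigma)$ there is $v\in S$ with $F(v)\leqq F(x)+\eps e$. It is an \emph{$(\eps,\sigma)$-certificate} for $F$ if it is an $(\eps,\sigma)$-cover for every $G\in\cF_1$ that agrees with $F$ on $S$. The least size of such a certificate is denoted by $N_F(\eps,\sigma)$.
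\end{definition}

An algorithm knows $\Omega$, $L$ and $\cP$, evaluates $F$ at adaptively chosen feasible points, and returns some of the evaluated points. Its cost is the number of evaluations. Suppose that a deterministic algorithm returns an $(\eps,\sigma)$-cover for every map in $\cF_1$. The points it evaluates on $F$ form a certificate, because it runs identically on all maps that agree with $F$ there. Conversely, an algorithm may first evaluate a smallest certificate for $F$, and resort to a grid only if it sees unexpected values. Hence $N_F(\eps,\sigma)$ is exactly the cost on $F$ of the best such algorithm for $F$. It is nonincreasing in $\eps$ and nondecreasing in $\sigma$. Taking one feasible point in each cell of a grid gives
\begin{equation}\label{grid}
1\le N_F(\eps,\sigma)\le2^{nk(\eps)},\qquad k(\eps)=\max\{0,\lceil\log_2(\sqrt n\,L_{\max}/\eps)\rceil\}.
\end{equation}

We will use the fact that a Euclidean ball of radius $t$ in $\R^n$ has volume
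\begin{equation}\label{vol}
\frac{\pi^{n/2}t^n}{\Gamma(n/2+1)}\le\Big(\frac{5t}{\sqrt n}\Big)^n.
\end{equation}

\section{Graded-tolerance branch and bound algorithm}

\subsection{New discarding test}

A \emph{box} of depth $k$ is one of the $2^{nk}$ dyadic cubes of side $2^{-k}$. The cubes are half-open, except on the upper faces of $[0,1]^n$, so those of one depth partition $[0,1]^n$. The width of such a box is $\omega(B)=\sqrt n\,2^{-k}$, and its volume is $(\omega(B)/\sqrt n)^n$. We assume that one can decide whether a box meets $\Omega$ and, if so, pick a point of the intersection. This is trivial for box constraints.

Each box $B$ created by the algorithm carries an evaluated point $x(B)\in B\cap\Omega$ and the lower bound
\begin{equation}\label{lb}
l(B)=F(x(B))-\omega(B)L,\qquad\text{so that}\quad l(B)\leqq F(x)\quad\text{for all }x\in B\cap\Omega.
\end{equation}

The dominance test of RBB removes a box when a known objective vector dominates its lower bound. This can force a subdivision much finer than the precision $\eps$ requires. One may instead allow an error $\eps e$ in the test, as in the covering method of \cite{EP}. Then, however, a large box may be removed although it contains points that would have removed many other boxes cheaply. We balance the two effects by releasing the tolerance in $M$ steps. Put
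\begin{equation}\label{scales}
\eta=\frac{\eps}{M},\qquad K=\kappa^{1/(M+1)},\qquad h_j=\frac{\eps}{L_{\min}}K^{-j}\quad(j=0,\dots,M+1).
\end{equation}
Thus $h_{M+1}=\eps/L_{\max}$. The \emph{grade} and the \emph{tolerance} of a box are
\[
j(B)=\#\{j\in\{1,\dots,M\}:\omega(B)\le h_j\},\qquad\tau(B)=j(B)\,\eta\in[0,\eps].
\]

\noindent\textbf{Graded discarding test} Let $S$ be the set of points evaluated so far. The box $B$ is discarded if some $v\in S$ satisfies
\begin{equation}\label{test}
F(v)\leqq l(B)+\tau(B)e.
\end{equation}

\subsection{The complete algorithm}

The preferences enter through the selection and stopping rules. For the $p$-th reference point define
\[
\pi_p(B)=s_p(l(B))+\gamma\tau(B),\qquad\hat s_p=\min_{v\in S}s_p(F(v)),
\]
where $\hat s_p$ always refers to the current set $S$. The term $\gamma\tau(B)$ delays a small box until the larger boxes that could help to discard it have been examined.

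\medskip
\noindent\textbf{Algorithm GBB.} \emph{Input:} problem \eqref{MOP}, $L$, $\cP$, $\eps>0$, $\sigma\in[0,\infty]$, an integer $M\ge1$.
\begin{enumerate}
\item Let $B_0=[0,1]^n$. Evaluate $F$ at a point $x(B_0)\in\Omega$, and set $S=\{x(B_0)\}$ and $\cB=\{B_0\}$.
\item For $p=1,\dots,q$, repeat the following steps while $\cB\neq\emptyset$ and $\min_{B\in\cB}\pi_p(B)\le\hat s_p+\sigma+\gamma\eps$.
\begin{enumerate}
\item Select a box $B\in\cB$ with the least value $\pi_p(B)$.
\item If \eqref{test} holds for some $v\in S$, discard $B$ from $\cB$.
\item Otherwise \emph{split} $B$: replace it in $\cB$ by those of its $2^n$ children that meet $\Omega$. The child containing $x(B)$ inherits this point. In each other child, evaluate $F$ at one feasible point and add the point to $S$.
\end{enumerate}
\item Return the set $\cX$ of all $v\in S$ such that $F(v)$ is not dominated by a vector of $F(S)$ and $s_p(F(v)-\eps e)\le\hat s_p+\sigma$ for some $p$.
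\end{enumerate}

The boxes in $\cB$ are called \emph{active}. Active and discarded boxes together are called \emph{leaves}. At each selection, and at the end, the leaves are pairwise disjoint and cover $\Omega$, and $B\mapsto x(B)$ is a bijection from the leaves to $S$. Since the reference points are read one at a time, the decision maker may choose each of them after seeing the earlier results.

\section{Convergence results}

We begin with termination and the quality of the output.

\begin{theorem}\label{th:correct}
For every $F\in\cF_1$, GBB terminates and creates no box of depth greater than $k(\eps)$. Moreover:
\begin{enumerate}
\item[1)] $\cX$ is an $(\eps,\sigma)$-cover for $F$;
\item[2)] $\min_{v\in\cX}s_p(F(v))\le s_p^*+\gamma\eps$ for every $p$, and $\cX\subseteq R_F(\sigma+2\gamma\eps)$;
\item[3)] every point of $\cX$ is an $\eps$-efficient solution of problem \eqref{MOP}.
\end{enumerate}
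\end{theorem}

\begin{proof}
If $\omega(B)\le h_{M+1}$, then $\tau(B)=\eps$ and \eqref{test} holds with $v=x(B)$. Such a box is never split, which gives the depth bound. No box is selected twice, so GBB terminates.

When the loop for $p$ ends, every active box satisfies $s_p(l(B))>\hat s_p+\sigma$, because $\tau(B)\le\eps$. Afterwards the union of the active boxes can only shrink, and $\hat s_p$ can only decrease. From now on let $\hat s_p$ denote the final value. By \eqref{lb}, a feasible point $x$ with
\begin{equation}\label{near}
s_p(F(x))\le\hat s_p+\sigma\quad\text{for some }p
\end{equation}
must lie in a discarded box. So there is $v\in S$ with $F(v)\leqq F(x)+\eps e$, and we may take $F(v)$ nondominated in $F(S)$. Then $s_p(F(v)-\eps e)\le s_p(F(x))\le\hat s_p+\sigma$, and hence $v\in\cX$.

Since $\hat s_p\ge s_p^*$, every point of $R_F(\sigma)$ satisfies \eqref{near}. This proves 1). Applying 1) to a minimizer of $s_p\circ F$ gives the first claim of 2), and in particular $\hat s_p\le s_p^*+\gamma\eps$. For $v\in\cX$ and a suitable $p$, \eqref{mono} now gives $s_p(F(v))\le\hat s_p+\sigma+\gamma\eps\le s_p^*+\sigma+2\gamma\eps$.

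Finally, suppose that $F(x)$ dominates $F(\bar x)-\eps e$ for some $\bar x\in\cX$ and $x\in\Omega$. By Step 3, $x$ satisfies \eqref{near}. The corresponding point $v\in S$ has $F(v)\leqq F(x)+\eps e$, so $F(v)$ dominates $F(\bar x)$. This contradicts $\bar x\in\cX$.
\end{proof}

To count evaluations, we measure how far an objective vector can be lowered before it becomes relevant. For arbitrary $\eta>0$ and $\sigma\in[0,\infty]$, let $E_{\eta,\sigma}=E^{\rm d}_\eta\cup E^{\rm s}_\sigma$, where
\begin{align*}
E^{\rm d}_\eta&=\{z\in\R^m:F(y)\leqq z+\eta e\text{ for some }y\in\Omega\},\\
E^{\rm s}_\sigma&=\{z\in\R^m:s_p(z)>s_p^*+\sigma\text{ for all }p\}.
\end{align*}
If $z\in E_{\eta,\sigma}$ and $z\leqq z'$, then $z'\in E_{\eta,\sigma}$. Define the \emph{gap} of $x\in\Omega$ by
\[
\Delta_{\eta,\sigma}(x)=\sup\{t\in\R:F(x)-tL\in E_{\eta,\sigma}\}.
\]
The gap is finite, and taking $y=x$ shows that it is at least $\eta/L_{\max}$. We have $F(x)-tL\in E_{\eta,\sigma}$ for every $t<\Delta_{\eta,\sigma}(x)$. The gap is $1$-Lipschitz in $x$, because $F(x)-\|x-x'\|L\leqq F(x')$.

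The first lemma shows that GBB does not subdivide much below the gap, although it does not know the gap.

\begin{lemma}\label{le:split}
Let $F\in\cF_1$, $\eta=\eps/M$ and $\Delta=\Delta_{\eta,\sigma+2\gamma\eps}$. Every box $B$ split by GBB satisfies $\Delta(x(B))\le3K\omega(B)$. Consequently, every leaf $B\ne B_0$ satisfies
\begin{equation}\label{leaf}
\Delta(x)\le8K\omega(B)\qquad\text{for all }x\in B\cap\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be split during the loop for $p$, and consider the moment of its selection. Write $\omega=\omega(B)$ and $j=j(B)$. We have $\omega>h_{j+1}$. For $j<M$ this follows from the definition of the grade, and for $j=M$ it holds because boxes of width at most $h_{M+1}$ are never split. Hence $h_j<K\omega$.

Suppose that $\Delta(x(B))>3K\omega$. Then $z=F(x(B))-3K\omega L$ belongs to $E_{\eta,\sigma+2\gamma\eps}$, and
\begin{equation}\label{z}
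z<l(B)-2h_jL.
\end{equation}

We first show that $z\notin E^{\rm s}_{\sigma+2\gamma\eps}$. Let $B^*$ be the leaf containing a minimizer of $s_p\circ F$. If $B^*$ is active, then $\pi_p(B)\le\pi_p(B^*)\le s_p^*+\gamma\eps$. If $B^*$ has been discarded, then $\hat s_p\le s_p^*+\gamma\eps$, and the loop condition gives $\pi_p(B)\le s_p^*+\sigma+2\gamma\eps$. In both cases $s_p(z)\le\pi_p(B)\le s_p^*+\sigma+2\gamma\eps$.

Therefore $F(y)\leqq z+\eta e$ for some $y\in\Omega$. Put $\nu=0$ if $j=0$ and $\nu=\eta$ otherwise, so that $\nu\le\tau(B)$. From \eqref{z}, and from $\eta e\leqq h_0L$ in the case $j=0$, we obtain
\begin{equation}\label{witness}
F(y)<l(B)-h_jL+\nu e.
\end{equation}
Let $B'$ be the leaf containing $y$. If $\omega(B')\le h_j$, then
\[
F(x(B'))\leqq F(y)+h_jL<l(B)+\tau(B)e,
\]
so $B$ would be discarded. Hence $\omega(B')>h_j$. This gives $j(B')\le\max\{j-1,0\}$, that is, $\tau(B')+\nu\le\tau(B)$. Also $l(B')\leqq F(y)<l(B)+\nu e$ by \eqref{witness}. If $B'$ has been discarded by a point $v$, then
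\[
F(v)\leqq l(B')+\tau(B')e<l(B)+\tau(B)e,
\]
and again $B$ would be discarded. If $B'$ is active, the strict form of \eqref{mono} gives
\[
\pi_p(B')<s_p(l(B))+\gamma\nu+\gamma\tau(B')\le\pi_p(B),
\]
contrary to the selection rule. This proves the first claim.

The parent of a leaf $B\ne B_0$ was split and has width $2\omega(B)$. Since $\Delta$ is $1$-Lipschitz, $\Delta\le6K\omega(B)+2\omega(B)$ on $B\cap\Omega$, which gives \eqref{leaf}.
\end{proof}

Next we show that every certificate must resolve $\Omega$ at the scale of the gap. For one objective, each evaluation certifies a ball whose radius is at most the gap at its center. Zhao \cite{Zh} obtains a lower bound without logarithmic loss by charging these balls to their centers. With several objectives, different components of a lower bound may come from different evaluations, and we need a second family of balls. We obtain it from the farthest-point ordering of Gonzalez \cite{Go}, a standard tool for organizing a finite set by scales \cite{HM}.

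\begin{lemma}\label{le:balls}
Let $F\in\cF_\lambda$ with $\lambda<1$, and put $\mu=1/(1-\lambda)$. Let $\eta>0$, $\sigma\in[0,\infty]$ and $\Delta=\Delta_{\eta,\sigma}$. There are at most $2N_F(\eta,\sigma+\gamma\eta)$ closed balls of positive radius such that every $x\in\Omega$ lies in one of them whose radius is at most $33\mu^3\Delta(x)$.
\end{lemma}

\begin{proof}
Let $S$ be a smallest $(\eta,\sigma+\gamma\eta)$-certificate, and define the lower envelope $G=(g_1,\dots,g_m)^T$ by
\[
g_i(x)=\max_{v\in S}\big(f_i(v)-L_i\|x-v\|\big).
\]
Then $G\in\cF_1$ and $G=F$ on $S$, so $S$ is an $(\eta,\sigma+\gamma\eta)$-cover for $G$. Applying this to a minimizer of $s_p\circ G$ gives $\min s_p\circ G\ge s_p^*-\gamma\eta$. If $x\in R_G(\sigma+\gamma\eta)$, then $G(x)\in E^{\rm d}_\eta$. Otherwise $s_p(G(x))>s_p^*+\sigma$ for all $p$. Thus
\begin{equation}\label{env}
G(x)\in E_{\eta,\sigma}\qquad\text{for all }x\in\Omega.
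\end{equation}

Order $S$ as $v^1,\dots,v^N$ so that each $v^k$, $k\ge2$, is a point of $S$ farthest from $\{v^1,\dots,v^{k-1}\}$. Let $\delta_k$ be its distance from that set, and let $\delta_1=\infty$. The sequence $(\delta_k)$ is nonincreasing. We take the balls with center $v\in S$ and radius $2\Delta(v)$, together with the balls with center $v^k$ and radius $13\mu\delta_k$ for $k\ge2$.

Fix $x\in\Omega$. Let $v\in S$ be nearest to $x$, and put $d=\|x-v\|$. Since $F\in\cF_\lambda$, we have $G(x)\leqq F(x)-(d/\mu)L$. By \eqref{env},
\begin{equation}\label{d}
d\le\mu\Delta(x).
\end{equation}

\emph{Case 1: no $v'\in S$ satisfies $d/2<\|v-v'\|\le2\mu d$.} For every $v'\in S$,
\[
f_i(v')-L_i\|x-v'\|\le f_i(v)+L_i\big(\lambda\|v-v'\|-\|x-v'\|\big)\le f_i(v)-L_id/2.
\]
In the last step we use $\|x-v'\|\ge d$ if $\|v-v'\|\le d/2$, and $\|x-v'\|\ge\|v-v'\|-d$ if $\|v-v'\|>2\mu d$. Hence $G(x)\leqq F(v)-(d/2)L$, and \eqref{env} yields $d\le2\Delta(v)$. So $x$ lies in the ball with center $v$ and radius $2\Delta(v)$. By \eqref{d}, this radius is at most $2(\Delta(x)+d)\le4\mu\Delta(x)$.

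\emph{Case 2: some $v'\in S$ satisfies $d/2<\|v-v'\|\le2\mu d$.} Then $d>0$. The set $S'=\{v^k:\delta_k>d/4\}$ is an initial segment of the ordering, and every point of $S$ is within distance $d/4$ of $S'$. Choose points of $S'$ within $d/4$ of $v$ and of $v'$. They are distinct, because $\|v-v'\|>d/2$. Let $v^k$ be the later of the two. Then $k\ge2$ and
\[
\tfrac14d<\delta_k\le2\mu d+\tfrac12d\le\tfrac52\mu d,\qquad
\|x-v^k\|\le d+2\mu d+\tfrac14d\le13\mu\delta_k.
\]
So $x$ lies in the ball with center $v^k$ and radius $13\mu\delta_k\le33\mu^2d\le33\mu^3\Delta(x)$.
\end{proof}

The two lemmas give the main upper bound.

\begin{theorem}\label{th:upper}
Let $\lambda<1$ and $C_\lambda=2640/(1-\lambda)^3$. For every $F\in\cF_\lambda$, every list $\cP$, and all $\eps>0$, $\sigma\in[0,\infty]$ and $M\ge1$, the number $T$ of evaluations made by GBB satisfies
\begin{equation}\label{main}
T\le2\big(C_\lambda\,\kappa^{1/(M+1)}\big)^n\,N_F\big(\eps/M,\ \sigma+3\gamma\eps\big).
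\end{equation}
\end{theorem}

\begin{proof}
The number $T$ equals the final number of leaves, and we may assume that $B_0$ was split. Apply Lemma~\ref{le:balls} with $\eta=\eps/M$ and with $\sigma+2\gamma\eps$ in place of $\sigma$. It gives at most $2N_F(\eps/M,\sigma+3\gamma\eps)$ balls. Put $A=264\mu^3K$. By \eqref{leaf}, each leaf $B$ can be assigned to a ball that contains $x(B)$ and has radius at most $A\omega(B)$.

Fix a ball, with radius $t$. Shrink each leaf $B$ assigned to it by a homothety with center $x(B)$ to a cube of width $t/A$. These cubes lie in their leaves, so they are pairwise disjoint. They also lie in the concentric ball of radius $2t$. By \eqref{vol}, their number is at most
\[
\Big(\frac{10t}{\sqrt n}\Big)^n\Big(\frac{t}{A\sqrt n}\Big)^{-n}=(10A)^n=(C_\lambda K)^n.
\]
Summing over the balls proves \eqref{main}.
\end{proof}

For $M=1$ the competitor has the same precision as GBB, and the factor is $2(C_\lambda\sqrt\kappa)^n$. For $M\ge\log_2\kappa$ the factor is at most $2(2C_\lambda)^n$, whatever the value of $\kappa$. The condition $\lambda<1$ is the one used for a single objective in \cite{BCG,Zh}. We have not tried to make the constants small.

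The widening of the region in \eqref{main} has no effect if $\sigma=\infty$. It can also be removed for most finite $\sigma$.

\begin{corollary}\label{co:sigma}
Fix $F\in\cF_\lambda$ with $\lambda<1$, and fix $\cP$, $\eps$ and $M$. For all $\sigma\ge0$ outside a set of Lebesgue measure at most $3\gamma\eps\,k(\eps/M)$,
\[
T\le2\big(2C_\lambda\,\kappa^{1/(M+1)}\big)^nN_F(\eps/M,\sigma).
\]
\end{corollary}

\begin{proof}
By \eqref{grid}, the nondecreasing function $\chi(\sigma)=\frac1n\log_2N_F(\eps/M,\sigma)$ takes values in $[0,k(\eps/M)]$. Hence
\[
\int_0^\infty\big(\chi(\sigma+3\gamma\eps)-\chi(\sigma)\big)\,d\sigma\le3\gamma\eps\,k(\eps/M).
\]
The integrand is nonnegative, so it exceeds $1$ only on a set of at most this measure. Outside that set, $N_F(\eps/M,\sigma+3\gamma\eps)\le2^nN_F(\eps/M,\sigma)$.
\end{proof}

For $\Omega=[0,1]^n$, the cost can be read off from the integral
\[
J_F(\eta,\sigma)=n^{n/2}\int_\Omega\frac{dx}{\Delta_{\eta,\sigma}(x)^n}.
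\]
If $m=1$ and $\sigma=\infty$, the gap is $(f-\min f+\eta)/L$, and we recover the integral of \cite{BCG,Zh}.

\begin{theorem}\label{th:integral}
Let $\Omega=[0,1]^n$, $F\in\cF_1$, $\eta>0$ and $\sigma\in[0,\infty]$.
\begin{enumerate}
\item[1)] $N_F(\eta,\sigma)\le q+2+2\cdot3^nJ_F(\eta,\sigma)$. The term $q$ can be omitted if $\sigma=\infty$.
\item[2)] If $F\in\cF_\lambda$ with $\lambda<1$, then $N_F(\eta,\sigma+\gamma\eta)\ge\frac12\big((1-\lambda)^3/165\big)^nJ_F(\eta,\sigma)$.
\item[3)] GBB makes at most $1+(8K)^nJ_F(\eps/M,\sigma+2\gamma\eps)$ evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Write $\Delta=\Delta_{\eta,\sigma}$, and let $\midp B$ be the midpoint of $B$. Starting from $B_0$, split boxes until $\omega(B)<\Delta(\midp B)$. This process ends because $\Delta\ge\eta/L_{\max}$. If $B\ne B_0$ is a final box, the gap at the midpoint of its parent is at most $2\omega(B)$, so $\Delta\le3\omega(B)$ on $B$. Such a box contributes at least $3^{-n}$ to $J_F(\eta,\sigma)$. There are thus at most $1+3^nJ_F(\eta,\sigma)$ final boxes.

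For each final box, $z_B=F(\midp B)-\omega(B)L$ belongs to $E_{\eta,\sigma}$. Put all the midpoints into a set $S$. Whenever $z_B\in E^{\rm d}_\eta$, add a point $y_B$ with $F(y_B)\leqq z_B+\eta e$. If $\sigma<\infty$, also add a minimizer of each $s_p\circ F$.

Let $G\in\cF_1$ agree with $F$ on $S$, and let $x$ lie in the final box $B$. Then $z_B\leqq G(x)$. If $z_B\in E^{\rm d}_\eta$, we get $G(y_B)\leqq G(x)+\eta e$. Otherwise $\sigma<\infty$ and $s_p(G(x))>s_p^*+\sigma\ge\min s_p\circ G+\sigma$ for all $p$, so $x\notin R_G(\sigma)$. Hence $S$ is a certificate.

2) Consider a ball of radius $t$ from Lemma~\ref{le:balls}. By \eqref{vol}, its feasible points with $t\le33\mu^3\Delta(x)$ contribute at most $(165\mu^3)^n$ to $J_F(\eta,\sigma)$. These sets cover $\Omega$, and there are at most $2N_F(\eta,\sigma+\gamma\eta)$ of them.

3) By \eqref{leaf}, each leaf other than $B_0$ contributes at least $(8K)^{-n}$ to $J_F(\eps/M,\sigma+2\gamma\eps)$.
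\end{proof}

The certificate in 1) uses the points $y_B$, and an algorithm that does not know $F$ has to find them. We now show that this search makes the power of $\kappa$ in \eqref{main} unavoidable. Hiding a small cone at a random place is a classical device in Lipschitz lower bounds. Here we hide a chain of cones, each of which gives a short certificate for the zone containing the previous one.

\begin{theorem}\label{th:lower}
Let $\alpha\ge1$, $M=\lfloor\alpha\rfloor$ and $0<\lambda\le1$. There is $c>0$, depending only on $\alpha$ and $\lambda$, with the following property. Let $\Omega=[0,1]^n$, $m\ge2$ and $\kappa\ge3^{M+1}$, let $\cP$ and $\sigma\in(0,\infty]$ be arbitrary, and let $\eps>0$ be sufficiently small. Suppose that a randomized algorithm returns, for each map in $\cF_\lambda$, an $(\eps,\sigma)$-cover with probability at least $3/4$. Then for some $F\in\cF_\lambda$ its expected number of evaluations is at least
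\[
\big(c\,\kappa^{1/(M+1)}\big)^n\,N_F(\eps/\alpha,\infty).
\]
\end{theorem}

\begin{proof}
Number the objectives so that $L_1=L_{\min}$ and $L_m=L_{\max}$. Put
\[
K=\kappa^{1/(M+1)}\ge3,\qquad\eta=\frac\eps\alpha,\qquad H=\frac{\eta}{L_1},\qquad\beta=\frac12\Big(1+\frac{\alpha}{M+1}\Big).
\]
Then $\beta<1$ and $(M+1)\beta>\alpha$. Define
\[
a_j=\tfrac14K^{j-M}\quad(0\le j\le M),\qquad b_j=\frac{2\alpha H}{\lambda}K^{j-M-1}\quad(0\le j\le M+1).
\]
We take $\eps$ so small that
\[
H\le\min\{\lambda a_0,\ \lambda/(4\alpha\kappa)\},\qquad b_0\le a_0/4,\qquad b_{M+1}\le1/8,\qquad2\gamma\kappa\eps\le\sigma.
\]

\emph{Step 1: the instances.} Let $Q_j=[a_j,2a_j]^n$ for $j\le M$, and $Q_{M+1}=[\frac34,1]^n$. With $t_+=\max\{t,0\}$, put
\[
\varphi(x)=\sum_{j=0}^M\min\big\{\beta H,\ \lambda(\|x\|_\infty-2a_j)_+\big\}.
\]
The $j$-th term varies only where $2a_j\le\|x\|_\infty\le3a_j$, and $3a_j\le a_{j+1}$ for $j<M$. Hence $\varphi$ is $\lambda$-Lipschitz, and $\varphi=j\beta H$ on $Q_j$ for $0\le j\le M+1$.

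Let $Z_0$ be a maximal $2b_0$-separated subset of the cube of side $a_0/2$ concentric with $Q_0$. The balls of radius $2b_0$ around its points cover that cube. By \eqref{vol},
\begin{equation}\label{P}
P:=|Z_0|\ge\Big(\frac{\sqrt n\,a_0}{20b_0}\Big)^n=\Big(\frac{\lambda K\sqrt n}{160\alpha H}\Big)^n.
\end{equation}
For $j\le M$ put $Z_j=K^jZ_0$. The open balls of radius $b_j$ around the points of $Z_j$ lie in $Q_j$. All these $(M+1)P$ balls are pairwise disjoint.

Choose $y^j\in Z_j$ for $0\le j\le M$, write $Y=(y^0,\dots,y^M)$, and let $y^{M+1}$ be the center of $Q_{M+1}$. We call the open ball of radius $b_{M+1}$ around $y^{M+1}$ the \emph{last ball}. For an index set $I$, consider the map
\[
(L_1\varphi,\,-L_2\psi,\,\dots,\,-L_m\psi)^T,\qquad\text{where}\quad\psi(x)=\max_{j\in I}\lambda\big(b_j-\|x-y^j\|\big)_+.
\]
Denote it by $F^0$ if $I=\{M+1\}$, by $F^Y$ if $I=\{1,\dots,M+1\}$, and by $G^Y$ if $I=\{0,\dots,M+1\}$. All these maps belong to $\cF_\lambda$. Each component varies by at most $2\kappa\eps$, so by \eqref{mono} their region of interest is all of $\Omega$.

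\emph{Step 2: every $F^Y$ has a small certificate.} Let $\Delta=\Delta_{\eta,\infty}$ be the gap of $F^Y$. By definition,
\begin{equation}\label{gap}
\Delta(x)\ge\min\big\{\varphi(x)-\varphi(y)+H,\ \psi(y)-\psi(x)+H/\kappa\big\}\qquad(x,y\in\Omega).
\end{equation}
Partition $\Omega$ into $V_0=\{\|x\|_\infty\le3a_0\}$, the sets $V_j=\{3a_{j-1}<\|x\|_\infty\le3a_j\}$ for $1\le j\le M$, and $V_{M+1}=\{\|x\|_\infty>\frac34\}$. On $V_j$ we have $\varphi\ge j\beta H$ and $\psi\le\lambda b_j$. For $j\le M$ and $x\in V_j$, take $y=y^{j+1}$ in \eqref{gap}. This gives
\[
\Delta(x)\ge\min\{(1-\beta)H,\ \lambda(b_{j+1}-b_j)\}\ge(1-\beta)HK^{j-M}.
\]
The volume of $V_j$ is at most $K^{(j-M)n}$, so $\int_{V_j}\Delta^{-n}\le((1-\beta)H)^{-n}$.

On $V_{M+1}$ take $y=y^{M+1}$. Outside the last ball we get $\Delta\ge H$. Inside it $\Delta\ge H/\kappa$, so the ball contributes at most $(2b_{M+1}\kappa/H)^n=(4\alpha\kappa/\lambda)^n\le H^{-n}$ to the integral. Altogether $\int_\Omega\Delta^{-n}\le(M+3)((1-\beta)H)^{-n}$. Since $H\le1$, Theorem~\ref{th:integral} gives
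\begin{equation}\label{cert}
N_{F^Y}(\eta,\infty)\le2(M+4)\Big(\frac{3\sqrt n}{(1-\beta)H}\Big)^n.
\end{equation}

\emph{Step 3: some $F^Y$ is expensive.} Draw the points $y^j\in Z_j$ uniformly and independently of each other and of the algorithm. Let $t=\lfloor P/4\rfloor$. Fix the random choices of the algorithm, and follow its run on $F^0$ until it stops or has made $t$ evaluations. Each evaluated point lies in at most one of the $(M+1)P$ balls, and each ball is drawn with probability $1/P$. So the event $\mathcal E$ that none of these points lies in a drawn ball has probability at least $3/4$.

Suppose that $\mathcal E$ occurs and that the algorithm stops on $F^Y$ within $t$ evaluations. Then its runs on $F^0$, $F^Y$ and $G^Y$ coincide. The first component of $G^Y(y^0)$ is $0$, and the last is $-L_m\lambda b_0=-2\eps$. At an evaluated point outside the last ball, the last component of $G^Y$ is $0$. At a point inside the last ball, the first component is $(M+1)\beta\eta>\eps$. Hence no evaluated point $v$ satisfies $G^Y(v)\leqq G^Y(y^0)+\eps e$, and the algorithm fails on $G^Y$.

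Failure on $G^Y$ has probability at most $1/4$. The algorithm therefore stops on $F^Y$ within $t$ evaluations with probability at most $1/2$. For some fixed $Y$, its expected number of evaluations on $F^Y$ is then at least $P/8$. By \eqref{P} and \eqref{cert}, the theorem holds with $c=\lambda(1-\beta)/(7680\,\alpha(M+4))$.
\end{proof}

For $M=\lfloor\alpha\rfloor$ we have
\[
N_F(\eps/M,\sigma+3\gamma\eps)\le N_F(\eps/\alpha,\sigma+3\gamma\eps)\le N_F(\eps/\alpha,\infty).
\]
Hence Theorems~\ref{th:upper} and~\ref{th:lower} match. For $\lambda<1$ and in the setting of Theorem~\ref{th:lower}, the $n$-th root of the best competitive ratio on $\cF_\lambda$ against $N_F(\eps/\alpha,\sigma+3\gamma\eps)$ is
\[
\Theta\big(\kappa^{1/(\lfloor\alpha\rfloor+1)}\big),
\]
with constants that depend only on $\alpha$ and $\lambda$. In the hard instances the true Lipschitz constant of $f_i$ is exactly $\lambda L_i$. The loss is thus not caused by overestimating one constant more than another.

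\section{Results on test problems}

The results in this section are analytical, and $\Omega=[0,1]^n$ throughout. The first two problems show that the two usual discarding tests fall short of Theorem~\ref{th:upper}. For them we let $m\ge2$, $0<\lambda<1$, $L_1=L_{\min}$, $L_m=L_{\max}$ and $H=\eps/L_1$.

\subsection{Comparison with RBB}

We consider RBB \cite[Algorithm 2]{WY} with fixed constants $L_i$ and the functions \eqref{ASF}. In each iteration it bisects all remaining boxes, evaluates their midpoints, and forms the lower bounds $F(\midp B)-\frac12\omega(B)L$. It can stop only when each stored nondominated objective vector is within Euclidean distance $\eps$ of a lower bound.

\begin{proposition}
For $\sigma>0$ and all small $\eps$, there is $F\in\cF_\lambda$ on which RBB makes at least $\frac16(\kappa/12)^nN_F(\eps,\infty)$ evaluations.
\end{proposition}

\begin{proof}
Let $\varphi(x)=(H/2-\lambda\|x\|)_+$ and $F=(L_1\varphi,-L_2\varphi,\dots,-L_m\varphi)^T$. Inequality \eqref{gap} holds with $\eta=\eps$ and $\psi=\varphi$. Taking $y=0$ shows that the gap is at least $H/2$ where $\varphi=0$. The remaining set has volume at most $(H/(2\lambda))^n$, and there the gap is at least $H/\kappa$. For small $\eps$ we get $J_F(\eps,\infty)\le2(2\sqrt n/H)^n$, and Theorem~\ref{th:integral} gives $N_F(\eps,\infty)\le6(6\sqrt n/H)^n$.

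Every feasible point is a Pareto solution, and for small $\eps$ each $s_p\circ F$ varies by less than $\sigma$. So RBB discards no box. The vector $0$ is the image of a midpoint and is stored. If the current boxes have width $\omega$, the last component of every lower bound is at most $-L_m\omega/2$. Stopping thus requires $\omega\le2H/\kappa$. A rectangular box of diameter $\omega$ has volume at most $(\omega/\sqrt n)^n$, so at least $(\kappa\sqrt n/(2H))^n$ midpoints are evaluated.
\end{proof}

\subsection{Comparison with a fixed tolerance}

Now let $\sigma=\infty$, replace $\tau(B)$ by $\eps$ in \eqref{test}, and always select a widest active box. Ties and evaluation points are chosen by any deterministic rule.

\begin{proposition}
For all small $\eps$, there is $F\in\cF_\lambda$ on which this variant makes at least $\frac1{10}(\lambda\kappa/19200)^nN_F(\eps,\infty)$ evaluations.
\end{proposition}

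\begin{proof}
Steps 1 and 2 in the proof of Theorem~\ref{th:lower} are valid for any $K\ge3$. We use them with $\alpha=M=1$, $\beta=\frac34$ and $K=400/\lambda$, and run the variant on $F^0$.

Suppose that a box $B\subseteq Q_1=[\frac14,\frac12]^n$ with $\omega(B)\le H/4$ is selected. The leaf containing $y^2$ is either discarded or has width at most $\omega(B)$. Since $\psi(y^2)=2H$, in both cases some evaluated point $v$ has $\psi(v)\ge H$, and hence $\varphi(v)=\frac32H$. On $Q_1$ we have $\varphi=\frac34H$ and $\psi=0$, so $v$ discards $B$. Every leaf properly contained in the box $[\frac14,\frac12)^n$ therefore has width greater than $H/8$, and this box contains at most $(2\sqrt n/H)^n$ evaluated points. By \eqref{P}, this is less than $P$. Choose $y^1\in Z_1$ whose ball contains no evaluated point. Then the run on $F=F^Y$ equals the run on $F^0$.

If a box $B$ meeting $Q_0$ is discarded by $v$ in this run, the first component of the test gives $\varphi(v)\le H$, so $\psi(v)=0$. The last component then gives $\omega(B)\le H/\kappa$. All leaves are eventually discarded, so there are at least $(a_0\kappa\sqrt n/H)^n$ of them, where $a_0=\lambda/1600$. On the other hand, \eqref{cert} gives $N_F(\eps,\infty)\le10(12\sqrt n/H)^n$.
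\end{proof}

\subsection{Test problem ZDT2}

The last problem shows how much a reference point can save. For $n\ge2$, the problem ZDT2 \cite{ZDT} is given by
\[
f_1(x)=x_1,\qquad f_2(x)=g(x)-\frac{x_1^2}{g(x)},\qquad g(x)=1+\frac{9}{n-1}\sum_{k=2}^nx_k.
\]
Fix $L$ such that $F\in\cF_\lambda$ for some $\lambda<1$. The constants below may depend on all data except $\eps$.

\begin{proposition}
For ZDT2, $N_F(\eps,\infty)\ge c\,\eps^{-(n-1)}$ for some $c>0$ and all small $\eps$. If $R_F(\sigma)$ does not meet the face $x_1=0$, then GBB makes only $O(1/\eps)$ evaluations.
\end{proposition}

\begin{proof}
Since $f_1\ge0$, we have $\Delta_{\eps,\infty}(x)\le(x_1+\eps)/L_1$. The first claim follows from part 2) of Theorem~\ref{th:integral}.

For the second claim, let $\Delta=\Delta_{\eps/M,\sigma+2\gamma\eps}$. By compactness there is $a\in(0,1)$ such that $s_p(F(x))\ge s_p^*+\sigma+a$ for all $p$ whenever $x_1\le a$. On this set, \eqref{mono} gives $\Delta\ge a/(2\gamma L_{\max})$ as soon as $4\gamma\eps\le a$. If $x_1>a$, put $t=\min\{a,(g(x)-1)/4\}$ and $y=(x_1-t,0,\dots,0)$. Then
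\[
f_1(x)-f_1(y)=t,\qquad f_2(x)-f_2(y)\ge g(x)-1-2t\ge t.
\]
Hence $\Delta(x)\ge(t+\eps/M)/L_{\max}\ge c'(\eps+x_2+\dots+x_n)$ for some $c'>0$. The integral of $(\eps+x_2+\dots+x_n)^{-n}$ over $\Omega$ is $O(1/\eps)$, and part 3) of Theorem~\ref{th:integral} applies.
\end{proof}

Take $n=10$, the reference point $(0.3,0.3)$ and the weights $(0.5,0.5)$, as in \cite[Section 5.2]{WY}, with $\rho=10^{-6}$. Then $s_1\circ F\ge1.4$ on the face $x_1=0$, while $s_1\circ F<0.65$ at $(0.62,0,\dots,0)$. The hypothesis thus holds for every $\sigma\le0.7$. In this setting GBB needs $O(\eps^{-1})$ evaluations, whereas any certificate for the entire front has size of order at least $\eps^{-9}$.

\section{Conclusion}

We have strengthened the $\eps$-efficiency theorem for reference-point-based branch and bound in two respects. The output of GBB represents the whole region of interest, and its cost is bounded on each instance by that of the best algorithm for the instance. The competitive ratio is of order $\kappa^{n/2}$ at equal precision and $\kappa^{n/(\lfloor\alpha\rfloor+1)}$ against precision $\eps/\alpha$. These orders are optimal. In particular, the constant ratio known for one objective is impossible for two or more objectives of very different scales.

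Our guarantees concern objective values. Unlike RBB, GBB does not keep a box around the most preferred solution in the variable space. The analysis also assumes that the feasible set is known. The optimal ratio under constraints that are themselves costly to evaluate, and for the exceptional values of $\sigma$ in Corollary~\ref{co:sigma}, is not determined here.

\end{document}
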